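# A Direct-Sum Theorem for Grouped Bandits and a Converse to Optimism

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit problems whose actions are divided into $k$ groups with unrelated reward functions. An adaptive adversary chooses the action sets and their known costs. The grouped linear bandit of Hamidi and Bayati is the leading example. For arbitrary reward classes and every horizon $T$, we determine the minimax regret within a factor of 32. It is of order $\delta^*T$, where $\delta^*$ solves $\sum_i\Psi_i(\delta,T)=\delta T$ and $\Psi_i$ is the value of a game that involves group $i$ alone. This rate is attained by separate learners coordinated through a single price.

The theorem has three consequences. (1) When the groups are numerous, optimism is necessary as well as sufficient: the regret per group equals, up to universal constants, the least cumulative width of a valid upper confidence bound. (2) With $k$ linear groups of dimension $d$ and one action per group, the minimax regret for long horizons is $\widetilde\Theta(\min\{d\sqrt{kT},\,k^{3/4}\sqrt{dT}\})$. We also find the rate for unequal dimensions. (3) For any nontrivial reward class, the time needed to learn $k$ arms is of order $k\log k$, is of order $k^2$ up to a logarithm, or is infinite. A one-sided eluder dimension separates the first two cases.

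## 1 Introduction

Many bandit problems are assembled from parts that share no parameters. A recommender may fit one model per item [LCLS10], and a clinical trial may fit one model per treatment. Playing an action from one part says nothing about the others, but all parts compete for the same rounds. This paper asks how the difficulty of the whole is determined by its parts.

Hamidi and Bayati [HB20] formalized the linear case as the *grouped linear bandit* (GLB), with $k$ groups of dimension $d$. Their ROFUL algorithm is greedy with respect to an estimator that is optimistic and reasonably accurate. Their regret bound has the form $\delta T+\widetilde O(kd^2/\delta)$ for every $\delta>0$. It gives $\widetilde O(d\sqrt{kT})$, which saves a factor $\sqrt k$ over the bound of [AYPS11] in dimension $kd$. More recently, Jin [Jin26] showed that an ungrouped problem with $K\le d$ adaptively chosen actions has minimax regret $\widetilde\Theta(K^{1/4}\sqrt{dT})$. It follows that the bound of [HB20] is not always optimal when groups offer few actions. Optimism is known to be suboptimal in other structured problems as well [LS17].

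In Bayesian bandits, decomposition is classical. Gittins [Git79] reduced independent discounted arms to one-armed problems. Whittle [Whi88] relaxed the competition between arms by a price, and such relaxations give constant-factor approximations to the optimal reward in several models [GM07]. These results do not give the worst-case regret, which is a small difference between large quantities.

Frequentist methods for combining learners [ALNS17, CDP20] compete with the best single learner, whereas here the best group changes from round to round. General bounds based on the decision-estimation coefficient [FKQR21] leave a gap that depends on the logarithmic size of the model class. That size grows linearly with $k$, so these bounds do not determine the dependence on $k$.

We show that the form "$\delta T$ plus one term per group" is the correct answer for all reward classes, and we identify the term. Our contributions are as follows.

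1. We prove a direct-sum theorem (Theorem 1). It expresses the minimax regret through single-group games and loses only a universal constant. The groups may differ, and several groups may be played in each round.
2. We prove a converse to the principle behind ROFUL (Theorem 2). If any policy has small regret on many copies of a group, then that group admits a narrow, uniformly valid upper confidence bound. An optimistic index policy is therefore minimax optimal in this regime.
3. We find the minimax regret of GLB with one action per group, for arbitrary dimensions and up to logarithms (Theorem 3). With equal dimensions, the rate $d\sqrt{kT}$ is optimal exactly when $k\gtrsim d^2$.
4. We classify all reward classes by how the learning time grows with the number of arms (Theorem 4).

Several ingredients come from earlier work. Our price is in the spirit of [Whi88], and the single-group game is a noisy, priced form of apple tasting [HLL00]. In §5.1 we adapt two ideas of [Jin26]: repairing a ridge estimate, and hiding an action aligned with the posterior error. Theorem 4 parallels the trichotomy for noiseless binary apple tasting in [RSRT24], and it uses eluder arguments in the style of [RVR13, FRSX21]. The main new step is the lower bound in Theorem 1, which interleaves hard instances of different groups without revealing anything about them.

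**Organization.** The model is given in §2. In §3 we present the Market algorithm and prove the direct-sum theorem. The converse to optimism is in §4, and §5 treats linear and general reward classes. Two standard tools are proved in Appendix A.

## 2 Setting and notations

We write $[n]=\{1,\dots,n\}$, $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The letter $C$ denotes a universal constant that may change between appearances.

A *group* is a pair $\mathcal G=(\mathcal F,\mathcal A)$. Here $\mathcal F$ is a class of functions from an action space to $[-1,1]$, and $\mathcal A$ is a family of nonempty action sets of bounded finite size. We assume that the action space is separable under the distance $\sup_{f\in\mathcal F}|f(X)-f(X')|$.

A *grouped bandit* consists of groups $\mathcal G_1,\dots,\mathcal G_k$, a capacity $m\in[k]$ and a horizon $T$. The adversary first fixes unknown functions $f_i\in\mathcal F_i$. Round $t$ then proceeds as follows.

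1. The adversary makes an *offer* in each group $i$. An offer is either empty or a pair $(\mathcal X_{i,t},c_{i,t})$, with $\mathcal X_{i,t}\in\mathcal A_i$ and a cost $c_{i,t}\in[-1,1]$.
2. The policy accepts at most $m$ nonempty offers and plays one action $\tilde X_{i,t}\in\mathcal X_{i,t}$ from each.
3. For each accepted offer it observes $f_i(\tilde X_{i,t})+\varepsilon_{i,t}$, with independent standard Gaussian noise.

The net reward from group $i$ is $Y_{i,t}=f_i(\tilde X_{i,t})-c_{i,t}$ if the offer is accepted, and zero otherwise. The best available net reward is $M_{i,t}=\max_{X\in\mathcal X_{i,t}}f_i(X)-c_{i,t}$, or $-\infty$ for an empty offer.

Formally, an adversary draws a hidden random seed that determines the functions $f_i$. Each offer is a function of this seed and the transcript so far. A policy maps the transcript, including the current offers, to a distribution over decisions. Private memory would add nothing, since it can be averaged out given the transcript. The minimax regret is

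$$
\mathfrak R(T):=\inf_{\text{policy}}\ \sup_{\text{adversary}}\ \sum_{t=1}^T\mathbb E\Big[\max_{|S|\le m}\sum_{i\in S}M_{i,t}-\sum_{i=1}^kY_{i,t}\Big].
$$

Restarting a policy shows that $\mathfrak R(2T)\le2\mathfrak R(T)$.

**Remark 1.** If all costs equal $-1$, declining is never better than playing. Our upper bounds therefore apply to the usual model, which has no costs and requires an action in every round.

For linear classes the lower bounds transfer too, with one extra coordinate per group. Encode an action $X$ with cost $c$ as $(X,c)/\sqrt2$, the parameter $\Theta$ as $(\Theta,-1)/\sqrt2$, and declining as the zero action. For $m=1$ and equal dimensions this is a GLB in the sense of [HB20], with all net rewards halved. Its feedback can be simulated from ours by rescaling and adding noise.

### 2.1 The $\delta$-regret of a group

Consider one group by itself and drop the index $i$. We compare the policy with an oracle that knows $f$ but pays a surcharge $\delta\ge0$ on each offer it accepts.

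**Definition 1** ($\delta$-regret). Let $\ell_t:=(M_t-\delta)^+-Y_t$. The $\delta$-regret of a policy is $\sum_{t\le T}\mathbb E\,\ell_t$. Its minimax value is denoted by $\Psi(\delta,T)$.

The loss $\ell_t$ can be negative, but

$$
\ell_t=(M_t-\delta)^+\ \text{ if the offer is declined},\qquad \ell_t\ge Y_t^--\delta\ \text{ if it is accepted}.\tag{1}
$$

Because offers may be empty, $\Psi$ is nonnegative and nondecreasing in $T$. It is also nonincreasing and $T$-Lipschitz in $\delta$. Hence the next definition is well posed.

**Definition 2** (Critical surcharge). Let $\Psi_i$ be the minimax $\delta$-regret of $\mathcal G_i$. The critical surcharge $\delta^*$ is the unique $\delta\ge0$ satisfying

$$
\sum_{i=1}^k\Psi_i(\delta,T)=m\delta T.
$$

## 3 Market algorithm

Algorithm 1 runs a separate policy $\pi_i$ for each group. It adds a common price to all costs, chosen so that the expected number of accepted offers fits the capacity. An offer whose cost rises above $1$ is replaced by the empty offer.

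> **Algorithm 1** Market
>
> **Input:** single-group policies $\pi_1,\dots,\pi_k$ and a step $\eta>0$. In each round $t$:
>
> 1. Let $p_i(z)$ be the probability that $\pi_i$, given its own transcript, would accept $(\mathcal X_{i,t},c_{i,t}+z)$. Put $D(z)=\sum_ip_i(z)$.
> 2. Find the least $z\in\{0,\eta,2\eta,\dots\}$ with $D(z)\le m$.
> 3. If $z=0$, let $\nu$ be the point mass at $0$. Otherwise let $\nu$ be the distribution on $\{z-\eta,z\}$ with $\mathbb E_\nu D=m$.
> 4. For each $i$, draw a price $Z_i\sim\nu$ and the decision of $\pi_i$ at that price. Couple the draws so that at most $m$ offers are accepted, and exactly $m$ if $z>0$.
> 5. Play the selected actions. Append to each transcript its priced offer, its decision and any reward.

The coupling in step 4 exists. Lay intervals end to end from $0$, with lengths equal to the acceptance probabilities $\mathbb E_\nu p_i$. Select the intervals that meet $U+\mathbb Z$, where $U$ is uniform on $[0,1)$. Then draw each price and action conditionally on whether its group was selected.

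**Theorem 1.** *For every grouped bandit,*

$$
\frac1{16}\,m\delta^*T\ \le\ \mathfrak R(T)\ \le\ 2\,m\delta^*T.
$$

*Moreover, for every $\delta\ge0$,*

$$
\frac1{16}\min\Big\{m\delta T,\ \sum_i\Psi_i(\delta,T)\Big\}\ \le\ \mathfrak R(T)\ \le\ m\delta T+\sum_i\Psi_i(\delta,T).\tag{2}
$$

*Algorithm 1 comes arbitrarily close to the upper bounds.*

**Remark 2.** The ordinary regret $\Psi_i(0,\cdot)$ cannot replace the $\delta$-regret. A linear group with one action per round has ordinary regret $\widetilde\Theta(\sqrt{dT})$. Dividing the horizon among $k$ such groups would suggest the rate $\sqrt{kdT}$, which Theorem 3 shows is too small by a polynomial factor.

**Remark 3.** The lower bound must overcome two obstacles. If $k$ hard instances run in parallel, a good action in one group can mask a missed action in another. If the adversary separates the good actions using its knowledge of the $f_i$, its schedule reveals where they are. We avoid both problems by scheduling according to posterior probabilities.

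**Proof of Theorem 1.** *Upper bound.* Choose each $\pi_i$ with worst-case $\delta$-regret at most $\Psi_i(\delta,T)+\eta$. Given the past, its decision has the prescribed law conditional on $Z_i$. Everything else in the round can be drawn afterwards from its conditional law. Thus $\pi_i$ faces a legitimate single-group adversary, which simulates the other groups.

Fix a round and let $I$ be the set of accepted groups. The loss of $\pi_i$ is

$$
\ell_i=(M_i-Z_i-\delta)^+-Y_i+Z_i\mathbf 1\{i\in I\}.
$$

Since $Z_i\le z$, every set $S$ with $|S|\le m$ satisfies

$$
\sum_{i\in S}M_i\le m(z+\delta)+\sum_i(M_i-Z_i-\delta)^+.
$$

Also $\sum_{i\in I}Z_i\ge m(z-\eta)$. The regret of the round is therefore at most $m(\delta+\eta)+\sum_i\ell_i$. Sum over the rounds and let $\eta\to0$. This proves the upper bound in (2), and $\delta=\delta^*$ gives $2m\delta^*T$.

*Lower bound.* Put $\delta=\delta^*$ and $\Psi_i=\Psi_i(\delta,T)$. Fix $\eta>0$ and a policy $\pi$ for $2T$ rounds. By Lemma 2 in Appendix A, group $i$ has a $T$-round adversary $Q_i$ against which every policy has $\delta$-regret at least $\Psi_i-\eta$.

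*Step 1: the schedule.* Start these $k$ local games with independent seeds $\omega_1,\dots,\omega_k$. At any time, each game is either finished or has a pending offer. In each round we select a set $S$ of unfinished games and show their pending offers. All other groups receive empty offers. Each game in $S$ advances by one round, using the decision that $\pi$ makes on its offer.

Let $\mathcal H$ consist of all local transcripts, including pending offers, and the past sets $S$. We will choose $S$ as a function of $\mathcal H$. The seeds are then conditionally independent given $\mathcal H$, by induction over the rounds. Indeed, the schedule and the decisions depend on the seeds only through $\mathcal H$. The new data from game $i$ depend only on $\omega_i$, its own transcript and fresh noise.

Call an unfinished game $i$ *hot* if its pending offer has $M_i>\delta$, and put $q_i=\mathbb P(i\text{ is hot}\mid\mathcal H)$. List the unfinished games by decreasing $q_i$. Let $S$ be the shortest initial segment with $\sum_{i\in S}q_i\ge m/2$, and call the round *busy*. If there is no such segment, let $S$ contain all unfinished games. In either case,

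$$
\sum_{i\in S\setminus\{j\}}q_i<m/2\qquad\text{for all }j\in S.
$$

Let $A_j$ be the event that fewer than $m$ games in $S\setminus\{j\}$ are hot. Given $\mathcal H$, this event is independent of $\omega_j$, and it has probability at least $1/2$ by Markov's inequality.

*Step 2: one round.* Let $I\subseteq S$ be the set of accepted groups, $r$ the regret of the round, and $N$ the number of hot games in $S$. Let $\ell_i$ be the local losses, and define

$$
G:=\sum_{j\in S\setminus I}\ell_j\mathbf 1_{A_j}=\mathbf 1\{N\le m\}\sum_{j\in S\setminus I}(M_j-\delta)^+.
$$

We claim that

$$
r\ge G\qquad\text{and}\qquad r\ge G+\sum_{i\in I}\ell_i+\delta\min(N,m).\tag{3}
$$

The first inequality is trivial if $N>m$. Otherwise, start from $I$ and insert the missing hot groups one at a time, removing a group that is not hot whenever the capacity is exceeded. Inserting $j$ raises the total of the $M_i$ by at least $M_j-\delta$, which proves the inequality.

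For the second inequality, take $\min(N,m)$ hot groups that include all hot members of $I$. Their total is at least $\delta\min(N,m)+\sum_{i\in I}(M_i-\delta)^++G$. Subtracting $\sum_{i\in I}Y_i$ gives the claim.

Now condition on $\mathcal H$ and on the decision of $\pi$, which carries no further information about the seeds. By Step 1, the expectation of $G$ is at least half that of $\sum_{j\in S\setminus I}\ell_j$. Moreover,

$$
\min(N,m)\ge\sum_{j\in S}\mathbf 1\{j\text{ is hot}\}\mathbf 1_{A_j},
$$

and the right side has expectation at least $m/4$ in a busy round. Averaging the two inequalities in (3) yields

$$
\mathbb E[r\mid\mathcal H]\ \ge\ \frac12\sum_{i\in S}\mathbb E[\ell_i\mid\mathcal H]+\frac{m\delta}8\,\mathbf 1\{\text{busy}\}.\tag{4}
$$

*Step 3: summation.* Let $L_i$ be the loss accumulated in game $i$ during the $2T$ rounds. Let $u$ be the probability that all games have finished by then.

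If game $i$ is unfinished, complete it with a freshly started policy whose worst-case $\delta$-regret is at most $\Psi_i+\eta$. The whole procedure is a policy against $Q_i$, with the other games serving as private randomness. Hence

$$
\mathbb EL_i+(1-u)(\Psi_i+\eta)\ge\Psi_i-\eta,
$$

and so $\mathbb EL_i\ge u\Psi_i-2\eta$.

A round that is not busy advances every unfinished game. If some game remains unfinished, more than $T$ rounds were therefore busy. Summing (4) and using $\sum_i\Psi_i=m\delta T$, we find that the regret of $\pi$ is at least

$$
\frac u2\,m\delta T+\frac{1-u}8\,m\delta T-k\eta\ \ge\ \frac{m\delta T}8-k\eta.
$$

Thus $\mathfrak R(T)\ge\mathfrak R(2T)/2\ge m\delta^*T/16$. Finally, by monotonicity, the minimum in (2) never exceeds $m\delta^*T$. ∎

## 4 Necessity of optimism

For the rest of the paper $m=1$. In this section we take $k$ copies of one group $\mathcal G$, each with its own unknown function, and write $\mathfrak R_k$ for the minimax regret. We assume that $\mathcal A$ is countable, so that statements about all action sets are measurable.

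An *index procedure* runs for $n$ steps on one group. Before step $j$ it publishes a function $U_j:\mathcal A\to\mathbb R$, determined by the record of the earlier steps. An adversary, which knows $f$ and sees the record including past coin flips, chooses $\mathcal X_j\in\mathcal A$. The procedure must play some $\tilde X_j\in\mathcal X_j$, and it observes the noisy reward.

The next two definitions are counterparts of optimism and reasonableness in [HB20].

**Definition 3** (Optimism). The procedure is $\zeta$-optimistic if, against every adversary, with probability at least $1-\zeta$,

$$
U_j(\mathcal X)\ge\max_{X\in\mathcal X}f(X)\qquad\text{for all }j\in[n]\text{ and }\mathcal X\in\mathcal A.
$$

**Definition 4** (Width). The width of the procedure is the supremum over adversaries of $\mathbb E\sum_{j\le n}\big(U_j(\mathcal X_j)-f(\tilde X_j)\big)^+$. We write $W(n,\zeta)$ for the infimum of the widths of $\zeta$-optimistic procedures.

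> **Algorithm 2** Optimistic index policy
>
> **Input:** an index procedure for $n$ steps. Keep one copy per group, and restart a copy after every $n$ of its steps. In each round $t$:
>
> 1. For each nonempty offer, compute the current index of $\mathcal X_{i,t}$ minus $c_{i,t}$.
> 2. If the largest value is positive, let the corresponding copy play and update. Otherwise decline all offers.

**Theorem 2.** *For every group and all $n\ge1$ and $k\ge16n^2$,*

$$
\frac1{224}\,k\,W(n,1/k)\ \le\ \mathfrak R_k(kn)\ \le\ 6\,k\,W(n,1/k)+1.
$$

*The upper bound is attained by Algorithm 2.*

**Proof.** *Step 1: changing the confidence level.* We first show that

$$
W(n,\zeta^h)\le h\,W(n,\zeta)\qquad\text{for every integer }h\ge1.\tag{5}
$$

Run $h$ copies of a $\zeta$-optimistic procedure. Publish the largest of their indices, and give each step to a copy that attains it on $\mathcal X_j$. The width is multiplied by at most $h$, and optimism fails only if it fails in every copy.

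To bound that probability, fix $f$ and define a function $v$ on records with at most $n-1$ steps. Set $v=1$ if an invalid index has been published. Otherwise set $v=0$ if the record has $n-1$ steps. For the remaining records, let $v$ be the supremum over action sets of its expected value after one more step.

An adversary can come arbitrarily close to these suprema, so $v\le\zeta$ at the empty record. Since only one copy moves at a time, the product of the $h$ values of $v$ is a supermartingale. It starts at no more than $\zeta^h$ and equals $1$ when all copies fail. This proves (5).

*Step 2: the upper bound.* Run Algorithm 2 with a $k^{-3}$-optimistic procedure of nearly minimal width. At most $2k$ runs of the procedure start during $kn$ rounds. When all indices are valid, a round has regret at most the selected index minus the mean reward of the played action, and zero regret if all offers are declined. Some run fails with probability at most $2k^{-2}$, and a round never has regret above $4$. Thus

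$$
\mathfrak R_k(kn)\le2k\,W(n,k^{-3})+8n/k,
$$

and (5) gives the upper bound.

*Step 3: extracting an index.* Let $T=kn$ and $\delta>\delta^*$. Then $\Psi(\delta,T)\le\delta^*n<\delta n$, so some single-group policy $\pi$ has worst-case $\delta$-regret at most $\delta n$. Our procedure maintains a simulated transcript of $\pi$.

A *trial* of $(\mathcal X,c)$ repeats this offer until $\pi$ accepts it or has declined it $k$ times. Declining produces no feedback, so the probability that a trial ends in acceptance is determined by the current transcript. Let $c(\mathcal X)$ be the largest cost in $\{-1,-1+\delta,\dots\}\cap[-1,1]$ for which this probability is at least $1/2$. If there is none, put $c(\mathcal X)=-1-\delta$. Publish

$$
U(\mathcal X):=c(\mathcal X)+3\delta.
$$

Given $\mathcal X_j$, write $c_j=c(\mathcal X_j)$. If $c_j<-1$, play any action and leave the transcript unchanged. Otherwise, run a trial of $(\mathcal X_j,c_j)$ and append it to the transcript. If $\pi$ accepts, play its action and give it the reward. If it never accepts, play an independent draw from the law of its action conditional on acceptance, and discard the reward.

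The simulation has at most $kn$ rounds. It is a game against a legitimate adversary, since anyone who knows $f$ and $\pi$ can simulate the discarded plays. By (1),

$$
\mathbb E\sum_{j:\text{ trial accepted}}\big(c_j-f(\tilde X_j)\big)^+\le2\delta n.
$$

Each trial is accepted with conditional probability at least $1/2$, and the played action has the same law in both outcomes. The sum over all $j$ therefore has expectation at most $4\delta n$. Hence the width is at most $7\delta n$.

*Step 4: the index is optimistic.* Let $\zeta$ be the probability that an invalid index is published against a given adversary. Modify the simulated game as follows. At the first invalid index, choose $\mathcal X$ with $\max_{\mathcal X}f>c(\mathcal X)+3\delta$. Run one trial of $(\mathcal X,c(\mathcal X)+\delta)$, and then make only empty offers. This game has at most $n$ trials in total.

The cost in the last trial belongs to the grid and exceeds $c(\mathcal X)$. With probability more than $1/2$, all $k$ offers are therefore declined, each at a loss of at least $\delta$. By (1),

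$$
\zeta k\delta/2-\delta n\le\delta n,
$$

so $\zeta\le4n/k$.

Letting $\delta\downarrow\delta^*$ and applying Theorem 1 gives

$$
W(n,4n/k)\le7\delta^*n\le112\,\mathfrak R_k(kn)/k.
$$

Since $(4n/k)^2\le1/k$, inequality (5) with $h=2$ completes the proof. ∎

**Remark 4.** Theorems 1 and 2 use Gaussian feedback only through Lemma 2. They hold for any feedback whose law depends only on the played action and the unknown model of its group, provided that the single-group games have a value.

## 5 Examples

### 5.1 Minimax regret of grouped linear bandits

Let $\mathcal L_d$ be the group with actions in the unit ball of $\mathbb R^d$, singleton action sets, and functions $\langle\Theta,\cdot\rangle$ with $\|\Theta\|_2\le1$. Several such groups form the disjoint linear model of [LCLS10], in which each arm has its own features and its own parameter.

**Theorem 3.** *Consider the groups $\mathcal L_{d_1},\dots,\mathcal L_{d_k}$, and let $B>0$ be the unique solution of*

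$$
B=\sum_{i=1}^k\min\big\{d_i^2,\ (d_i^2B)^{1/3}\big\}.
$$

*If $T\ge Ck\max_id_i^2$, then*

$$
C^{-1}\sqrt{BT}\ \le\ \mathfrak R(T)\ \le\ C\log^2(2T)\sqrt{BT}.
$$

*When all dimensions equal $d$, we have $\sqrt{BT}=\min\{d\sqrt{kT},\ k^{3/4}\sqrt{dT}\}$.*

**Remark 5.** For equal dimensions, the two upper bounds correspond to [HB20] and [Jin26], and the new part is the lower bound. For unequal dimensions the upper bound can improve on both. If $d_1=k$ and all other dimensions are $1$, the rate is $\sqrt{kT}$, whereas the better of those bounds is $k^{3/4}\sqrt T$. The upper bound also covers the model in which all arms share one context vector, but we do not claim the lower bound there.

By Theorem 1, it is enough to study one group.

**Lemma 1.** *For the group $\mathcal L_d$ and $\delta>0$, the following hold.*

*(a) $\Psi(\delta,T)\le C\log^2(2T)\,d^2/\delta$.*

*(b) $\Psi(\delta,T)\le C\log(2T)\big(db/\delta+\sqrt{dT/b}\,\big)$ for every $b\in[1,d]$.*

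*(c) $\Psi(\delta,T)\ge C^{-1}db/\delta$ for every integer $b\in[1,d]$ with $db^3\le T\delta^2$ and $d\delta^2\le10^{-9}b$.*

**Proof of Theorem 3.** The defining equation implies $B\ge d_i$ for each $i$. Put $\delta=\sqrt{B/T}$ and $b_i=\min\{d_i,(B/d_i)^{1/3}\}\ge1$, so that $\sum_id_ib_i=B$.

Use part (a) when $b_i=d_i$ and part (b) otherwise. In both cases $\Psi_i\le C\log^2(2T)\,d_ib_i/\delta$, and (2) gives the upper bound.

For the lower bound let $d=\max_id_i$. We have $d_ib_i^3\le B=T\delta^2$. Since $B\le\min\{kd^2,k^{3/2}d\}$, we also have

$$
\frac{d_i\delta^2}{b_i}=\frac{\max\{B,\ B^{2/3}d_i^{4/3}\}}T\le\frac{kd^2}T.
$$

Part (c) therefore applies with $\lfloor b_i\rfloor$. It gives $\sum_i\Psi_i\ge C^{-1}B/\delta=C^{-1}\delta T$, and (2) finishes the proof. ∎

**Proof of Lemma 1(a) and (b).** We may assume $\delta\le2$, since otherwise $\Psi=0$. We use the repair sequences of [Jin26].

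Let $X_t$ be the offered action, and ignore rounds with empty offers. With sums over earlier accepted rounds, whose rewards are $r_s$, put

$$
V_t=I+\sum X_sX_s^\top,\qquad w_t^2=X_t^\top V_t^{-1}X_t,\qquad\Lambda=1+d\log(1+T)+2\log T.
$$

An *expert* is a list of at most $\Lambda/b$ pairs $(t,\pm)$, with repetitions allowed. It keeps a vector $v$, initially zero. At time $t$, for each listed pair $(t,\pm)$, it performs the repair $v\leftarrow v\pm\sqrt b\,X_t/w_t$, doing nothing if $X_t=0$. Its estimate is $\hat\Theta=V_t^{-1}(v+\sum X_sr_s)$. It recommends acceptance if

$$
\langle\hat\Theta,X_t\rangle+\sqrt b\,w_t>c_t+\delta.
$$

There are at most $(2T+1)^{\Lambda/b}$ experts.

Consider the process that knows $\Theta$ and, in each round, repairs until the error $e_t=\langle\hat\Theta-\Theta,X_t\rangle$ satisfies $|e_t|\le\sqrt b\,w_t$. The potential $(\hat\Theta-\Theta)^\top V_t(\hat\Theta-\Theta)$ starts at no more than $1$, and each repair lowers it by at least $b$. By the Sherman–Morrison formula, an accepted round changes it by

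$$
D_t=\varepsilon_t^2-\frac{(\varepsilon_t-e_t)^2}{1+w_t^2}.
$$

The conditional mean of $e^{D_t/2}$ is $\sqrt{1+w_t^2}$. By Markov's inequality, with probability at least $1-1/T$,

$$
\sum D_t\le\log\det V_{T+1}+2\log T\le\Lambda-1.
$$

On this event the process makes at most $\Lambda/b$ repairs, so it coincides with one of the experts.

Define $\beta_t=\min\{2,(2\sqrt b\,w_t-\delta)^+\}$ and $g_t=M_t+\beta_t$. That expert recommends acceptance whenever $M_t>\delta$, and $g_t\ge0$ whenever it recommends acceptance. Its total gain, measured by $g_t$, is therefore at least $\sum_t(M_t-\delta)^+$. On the other hand, $\beta_t\le bw_t^2/\delta$ and $w_t^2\le2\log(1+w_t^2)$, so

$$
\sum_{t\text{ accepted}}\beta_t\le\frac{2bd\log(1+T)}\delta.
$$

Applying Lemma 3 of Appendix A to the gains $g_t$ proves (b). The exceptional event contributes only a constant. For (a), take $b=2\Lambda$. There is then just one expert, and we follow it. ∎

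**Proof of Lemma 1(c).** We first work in $\mathbb R^b$. Set

$$
\sigma=10^3\delta,\qquad\Delta=10\delta,\qquad s=\lfloor(25\sigma)^{-2}\rfloor\ge1,\qquad N=625b^2.
$$

Then $b^2/(2\sigma^2)\le Ns\le b^2/\sigma^2$. Fix a policy and draw $\Theta\sim\mathcal N(0,\sigma^2I/b)$.

The *decoy adversary* uses $N$ stages. Let $\mathcal N(h_j,\Sigma_j)$ be the posterior of $\Theta$ at the start of stage $j$. Given the transcript, draw $\xi_j\sim\mathcal N(0,\Sigma_j)$ independently of $\Theta$. Offer

$$
X_j=\xi_j/\|\xi_j\|_2\quad\text{at cost}\quad\langle h_j,X_j\rangle+\Delta.
$$

The stage ends after $s$ acceptances, in which case we call it *tested*, or else after $(N+1)s$ rounds. The net reward of its action is $a_j-\Delta$, where $a_j=\langle\Theta-h_j,X_j\rangle$.

The $j$th *planted adversary* behaves identically before stage $j$. In stage $j$ it uses $\xi_j=\Theta-h_j$, so that $a_j=\|\xi_j\|_2$, and afterwards it makes only empty offers. The transcript up to the first offer of stage $j$ has the same law under both adversaries.

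We need three estimates.

First, $\operatorname{tr}\Sigma_j^{-1}\le b^2/\sigma^2+Ns$, which gives $\sigma^2/2\le\operatorname{tr}\Sigma_j\le\sigma^2$. Any $\xi\sim\mathcal N(0,\Sigma)$ satisfies $\mathbb P(\|\xi\|_2^2\le u\operatorname{tr}\Sigma)\le\sqrt{eu}$, by Markov's inequality applied to $\exp(-\|\xi\|_2^2/(2u\operatorname{tr}\Sigma))$. Hence $\mathbb P(\|\xi_j\|_2<3\Delta)\le0.07$.

Second, replace the rewards in stage $j$ by draws from $\mathcal N(\langle h_j,X_j\rangle,1)$. Under either adversary, this changes the joint law of $\Theta$ and the transcript through stage $j$ by at most $\sqrt s\,\mathbb E|a_j|/2\le0.02$ in total variation. After the replacement, stage $j$ is tested with the same probability $\tau_j$ under both adversaries. Under the decoy adversary, the sign of $a_j$ is then a fair coin independent of whether the stage is tested.

Third, Doob's inequality shows that $\max\{\|h_1\|_2,\dots,\|h_j\|_2,\|\Theta\|_2\}>10\sigma$ has probability at most $0.01$. Modify the adversaries to use the zero parameter and only empty offers if $\|\Theta\|_2>10\sigma$, and to stop as soon as $\|h_j\|_2>10\sigma$. All parameters then have norm at most $10\sigma$, and all costs lie in $[-1,1]$.

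At most $Ns$ offers are accepted. If the average of the $\tau_j$ is at least $1/2$, then by (1) the decoy adversary forces a $\delta$-regret of at least

$$
s\Delta\sum_j(\tau_j/2-0.03)-\delta Ns\ \ge\ \delta Ns.
$$

Otherwise some $\tau_j<1/2$. Against the $j$th planted adversary, with probability at least $0.4$, the policy declines at least $Ns$ offers of net reward at least $2\Delta$. Its $\delta$-regret is then at least

$$
0.4\,Ns(2\Delta-\delta)-\delta Ns\ \ge\ \delta Ns.
$$

Thus, within $N(N+1)s\le b^4/\delta^2$ rounds, parameters of norm at most $10^4\delta$ force a $\delta$-regret of at least $C^{-1}b^2/\delta$. By Lemma 2, a single adversary does this against all policies, after adjusting $C$. Run $\lfloor d/b\rfloor$ independent copies of it in succession, on disjoint blocks of coordinates. The two hypotheses ensure that they fit in $T$ rounds and that the full parameter has norm at most $1$. Adding the losses proves (c). ∎

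### 5.2 General reward classes

Take $k$ copies of a class $\mathcal F$ with $|\mathcal F|\ge2$, and let the action sets be all singletons. Define the *learning time*

$$
T_k(\alpha):=\inf\{T\ge1:\mathfrak R_k(T)\le\alpha T\}.
$$

The sequential fat-shattering dimension $\operatorname{fat}(\gamma)$ [RST10] is the largest depth of a complete binary tree, with nodes labelled by pairs $(X,c)$, that has the following property. Along every path, some $f\in\mathcal F$ satisfies $f(X)\ge c+\gamma/2$ at each right turn and $f(X)\le c-\gamma/2$ at each left turn.

**Definition 5** (One-sided eluder dimension). Let $\operatorname{elu}(\gamma)$ be the supremum of the $N$ for which there are $f_0,\dots,f_N\in\mathcal F$ and actions $X_1,\dots,X_N$ such that, for all $j\in[N]$,

$$
f_j(X_j)\ge f_0(X_j)+\gamma\qquad\text{and}\qquad\sum_{l<j}\big(f_j(X_l)-f_0(X_l)\big)^2\le\gamma^2.
$$

**Theorem 4.** *For every sufficiently small $\alpha>0$, the following hold as $k\to\infty$, with constants depending on $\mathcal F$ and $\alpha$.*

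*(a) If $\operatorname{fat}$ and $\operatorname{elu}$ are finite at all scales, then $T_k(\alpha)=\Theta(k\log k)$.*

*(b) If $\operatorname{fat}$ is finite at all scales and $\operatorname{elu}$ is infinite at some scale, then $T_k(\alpha)$ is $\Omega(k^2)$ and $O(k^2\log k)$.*

*(c) If $\operatorname{fat}$ is infinite at some scale, then $T_k(\alpha)=\infty$.*

**Proof.** *Upper bounds.* We use the following result of [RST10]. If $\operatorname{fat}$ is finite at all scales, then for each $\eta>0$ there is a family of $E\le(2T)^{C(\mathcal F,\eta)}$ predictors, each depending only on the actions offered so far. For every $f\in\mathcal F$ and every sequence $X_1,\dots,X_T$, one of them predicts each $f(X_t)$ within $\eta$.

Fix $\delta\in(0,1]$ and take $\eta=\delta/2$. Let each predictor recommend acceptance when its prediction exceeds $c_t+\delta/2$. The accurate one earns at least $\sum_t(M_t-\delta)^+$. Lemma 3 gives $\Psi(\delta,T)=O(\sqrt{T\log(2T)})$, and (2) with $\delta=\alpha/2$ proves the upper bound in (b).

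For (a), it suffices in the same way to show $\Psi(\delta,T)=O(\log(2T))$. Put $\gamma=\delta/4$, and choose $\eta\le\delta/8$ with $42\operatorname{elu}(\gamma)\eta^2/\gamma^2\le\delta/2$. Let $u=\log(2ET)$, and let $n_t$ count the acceptances before round $t$. Call a predictor *alive* if both of the following hold:

- Some $f\in\mathcal F$ is within $\eta$ of all its predictions up to and including round $t$.
- Its squared loss on the observed rewards is within $\frac32\eta^2n_t+8u$ of the smallest in the family.

Accept exactly when some alive predictor exceeds $c_t+\delta-\eta$.

Let $f_0$ be the true function. For a given predictor, let $D$ be its total squared distance from $f_0$ on earlier accepted rounds. By the Gaussian supermartingale inequality, with probability at least $1-1/T$, its excess squared loss over $f_0$ lies in $[D/2-4u,\ 3D/2+4u]$, simultaneously for all predictors and rounds. We work on this event, since its complement contributes only a constant.

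The accurate predictor stays alive, so declined offers cause no loss. Every alive predictor has $D\le6\eta^2n_t+32u$.

Let $n$ be the total number of acceptances. Call an acceptance *bad* if $Y_t<\delta/2$. At a bad acceptance, the function $f$ associated with the triggering predictor satisfies $f(X_t)\ge f_0(X_t)+\gamma$. Its total squared distance from $f_0$ on earlier accepted rounds is at most $\Lambda=14\eta^2n+64u$.

Distribute the bad acceptances, in order, among $\lfloor\Lambda/\gamma^2\rfloor+1$ lists. Each can be appended to a list on which its function has squared distance at most $\gamma^2$ from $f_0$. Every list then has length at most $\operatorname{elu}(\gamma)$. A bad acceptance has loss at most $2$, and any other acceptance has loss at most $-\delta/2$. The total loss is therefore at most

$$
3\operatorname{elu}(\gamma)\big(1+\Lambda/\gamma^2\big)-\delta n/2\ \le\ 3\operatorname{elu}(\gamma)\big(1+64u/\gamma^2\big)=O(\log(2T)).
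$$

*Lower bound in (a).* We use the change of measure of [LR85]. Choose $f_0,f_1$ and $X$ with $f_1(X)=f_0(X)+\gamma$ for some $\gamma>0$. Put $\delta=\gamma/4$ and consider the offer $X$ at cost $f_0(X)+\gamma/2$. In a single round, the expected losses under $f_0$ and $f_1$ add up to $\delta$, so $\Psi(\delta,1)>0$.

For large $T$, repeat this offer until it has been accepted $s=\lfloor\log T/(2\gamma^2)\rfloor$ times. If that happens with probability at least $1/2$ under $f_0$, the $\delta$-regret is at least $\delta s$. Otherwise, the Cauchy–Schwarz inequality for the likelihood ratio of $s$ Gaussian rewards shows that it fails to happen under $f_1$ with probability at least $e^{-s\gamma^2}/4$. By (1), the $\delta$-regret is then at least $\delta(T-s)/(4\sqrt T)-\delta s$.

Hence $\Psi(\delta,T)=\Omega(\log(2T))$ for all $T\ge1$. If $\alpha<\delta/16$, then (2) shows that $\mathfrak R_k(T)\le\alpha T$ requires $k\Psi(\delta,T)\le16\alpha T$. This forces $T=\Omega(k\log k)$.

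*Lower bound in (b).* Suppose $\operatorname{elu}(\gamma)=\infty$, which implies $\gamma\le2$, and put $\delta=\gamma/4$. Take a sequence of length $N$ from Definition 5. In stage $j$, offer $X_j$ at cost $f_0(X_j)+\gamma/2$, until it is accepted once or declined $20N$ times.

If under $f_0$ every stage ends in acceptance with probability at least $0.2$, the $\delta$-regret is at least $0.4\,\delta N$. Otherwise, some stage $j$ is entirely declined with probability more than $0.8$. This event depends on at most one reward from each earlier stage. Its probabilities under $f_0$ and $f_j$ therefore differ by at most the total variation distance between $\mathcal N(0,1)$ and $\mathcal N(2,1)$, which is below $0.7$. Under $f_j$, the $\delta$-regret is at least $0.1\cdot20N\delta-N\delta=N\delta$.

The construction uses at most $20N^2$ rounds, and $\Psi(\delta,1)>0$ because $f_0$ and $f_1$ differ by at least $\gamma$ at $X_1$. Thus $\Psi(\delta,T)=\Omega(\sqrt T)$, and (2) forces $T=\Omega(k^2)$ for small $\alpha$.

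*Part (c).* Use one group and follow a uniformly random path in a tree of depth $T$ shattered at scale $\gamma$. Offer the label of the current node, and reveal the turn after the round. Each decision is a guess of that turn, and a wrong guess costs at least $\gamma/2$.

The path has $T$ bits of entropy. A reward with mean in $[-1,1]$ and unit Gaussian noise conveys at most half a bit. By the chain rule, the conditional entropy of a turn given the past is at least half a bit on average. Fano's inequality and concavity give an average error probability of at least $0.1$. Hence $\mathfrak R_k(T)\ge\gamma T/20$ for all $T$. ∎

Finite-dimensional linear classes fall under (a). The linear class on the unit ball of $\ell^2$ falls under (b), as witnessed by $f_0=0$, $X_j=e_j$ and $f_j=\langle e_j,\cdot\rangle$. No class has an intermediate learning time such as $k^{3/2}$ at all small accuracies.

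## A Auxiliary lemmas

**Lemma 2** (Least favorable adversary). *For every group and all $\delta\ge0$, $T\ge1$ and $\eta>0$, there is an adversary against which every policy has $\delta$-regret at least $\Psi(\delta,T)-\eta$.*

**Proof.** First suppose that only countably many offers are allowed. Equip transcripts with counting measure on offers and decisions, and Lebesgue measure on rewards.

For a policy, let $q_t$ be the product of the probabilities of its first $t$ decisions, viewed as a function of the transcript. These functions take values in $[0,1]$, and summing $q_t$ over the last decision gives $q_{t-1}$, with $q_0=1$. Conversely, every family with these properties defines a policy. Such families form a convex, weak-$*$ compact subset of a product of $L^\infty$ spaces.

For a fixed adversary, the $\delta$-regret equals $\sum_t\int q_t\varphi_t$ for some functions $\varphi_t\in L^1$, because the losses and the number of possible decisions are bounded. It is therefore affine and weak-$*$ continuous in $(q_t)$. Adversaries can be mixed, and the $\delta$-regret is affine in the mixture. For a bi-affine function on two convex sets, one of which is compact with the function continuous on it, the infimum and supremum can be exchanged [Fan53]. This proves the claim in the countable case.

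In general, separability gives a countable family of offers that approximates every offer within $\eta'$, action by action and in cost. A policy for the restricted game can be used in the full game by rounding offers. This changes each loss by at most $4\eta'$ and each reward law by at most $\eta'$ in total variation. The restricted game thus has value at least $\Psi(\delta,T)-CT^2\eta'$. Taking $\eta'$ small completes the proof. ∎

The last lemma is a variant of Exp4.P [BLL+11] for Gaussian feedback.

**Lemma 3** (Hedging). *In each of $T$ rounds, $E$ experts give recommendations $q_{e,t}\in\{0,1\}$ and there is a hidden gain $g_t\in[-4,4]$. All of these may depend on the past. A policy chooses $a_t\in\{0,1\}$, and observes $g_t+\varepsilon_t$ if $a_t=1$. Some policy satisfies*

$$
\mathbb E\Big[\max_e\sum_tq_{e,t}g_t-\sum_ta_tg_t\Big]\le C\sqrt{T\log(2E)}.
$$

**Proof.** Put $\eta=\sqrt{\log(2E)/T}$. We may assume $\eta\le1$, since otherwise the bound is trivial. Give expert $e$ weight proportional to $\exp(\sum_{s<t}q_{e,s}v_s)$, and let $P_t$ be the normalized weight of the experts recommending $1$. Choose $a_t=1$ with probability $p_t=\max(P_t,\eta)$, and set

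$$
v_t=\big(\eta a_t(g_t+\varepsilon_t)+\kappa\eta^2\big)/p_t.
$$

Here $\kappa$ is a constant such that $e^{xg+x^2/2}\le1+xg+\kappa x^2$ for $|x|\le1$ and $|g|\le4$.

Write $\mathbb E_t$ for expectation given everything before $a_t$. Taking $x=\pm\eta/p_t$ gives

$$
\mathbb E_te^{\eta g_t-v_t}\le1\qquad\text{and}\qquad\mathbb E_te^{v_t}\le1+\eta g_t+C\eta^2/p_t.
$$

The first inequality and Jensen's inequality imply $\mathbb E\max_e\sum_tq_{e,t}(\eta g_t-v_t)\le\log E$. The second, together with $0\le p_t-P_t\le\eta$, gives

$$
\mathbb E\max_e\sum_tq_{e,t}v_t\le\log E+\sum_t\mathbb E\log\big(1-P_t+P_te^{v_t}\big)\le\log E+\eta\sum_t\mathbb E[p_tg_t]+C\eta^2T.
$$

Add the two bounds and divide by $\eta$. ∎

## References

[ALNS17] A. Agarwal, H. Luo, B. Neyshabur, and R. Schapire, *Corralling a band of bandit algorithms*, COLT, 2017.

[AYPS11] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, *Improved algorithms for linear stochastic bandits*, NeurIPS, 2011.

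[BLL+11] A. Beygelzimer, J. Langford, L. Li, L. Reyzin, and R. Schapire, *Contextual bandit algorithms with supervised learning guarantees*, AISTATS, 2011.

[CDP20] A. Cutkosky, A. Das, and M. Purohit, *Upper confidence bounds for combining stochastic bandits*, arXiv:2012.13115, 2020.

[Fan53] K. Fan, *Minimax theorems*, Proceedings of the National Academy of Sciences 39 (1953), 42–47.

[FKQR21] D. Foster, S. Kakade, J. Qian, and A. Rakhlin, *The statistical complexity of interactive decision making*, arXiv:2112.13487, 2021.

[FRSX21] D. Foster, A. Rakhlin, D. Simchi-Levi, and Y. Xu, *Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective*, COLT, 2021.

[Git79] J. Gittins, *Bandit processes and dynamic allocation indices*, Journal of the Royal Statistical Society, Series B 41 (1979), 148–177.

[GM07] S. Guha and K. Munagala, *Approximation algorithms for budgeted learning problems*, STOC, 2007.

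[HB20] N. Hamidi and M. Bayati, *A general framework to analyze stochastic linear bandit*, arXiv:2002.05152, 2020.

[HLL00] D. Helmbold, N. Littlestone, and P. Long, *Apple tasting*, Information and Computation 161 (2000), 85–139.

[Jin26] T. Jin, *Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets*, arXiv:2609.15170, 2026.

[LCLS10] L. Li, W. Chu, J. Langford, and R. Schapire, *A contextual-bandit approach to personalized news article recommendation*, WWW, 2010.

[LR85] T. L. Lai and H. Robbins, *Asymptotically efficient adaptive allocation rules*, Advances in Applied Mathematics 6 (1985), 4–22.

[LS17] T. Lattimore and C. Szepesvári, *The end of optimism? An asymptotic analysis of finite-armed linear bandits*, AISTATS, 2017.

[RSRT24] V. Raman, U. Subedi, A. Raman, and A. Tewari, *Apple tasting: Combinatorial dimensions and minimax rates*, COLT, 2024.

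[RST10] A. Rakhlin, K. Sridharan, and A. Tewari, *Online learning: Random averages, combinatorial parameters, and learnability*, NeurIPS, 2010; full version arXiv:1006.1138.

[RVR13] D. Russo and B. Van Roy, *Eluder dimension and the sample complexity of optimistic exploration*, NeurIPS, 2013.

[Whi88] P. Whittle, *Restless bandits: Activity allocation in a changing world*, Journal of Applied Probability 25A (1988), 287–298.
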